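# Hole-Free Pareto Front Approximations from Dense Preset Reference Points: Only Grids Work, and Delaunay Triangulations Only up to Four Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** An inherently nondominated Pareto front approximation can be built by deleting polytopes from a Delaunay triangulation of known outcomes, but the deletions may leave holes. It is determined when holes can be ruled out by the choice of the outcomes. The outcomes come from achievement scalarizing functions whose reference points and positive weights are fixed in advance and satisfy a density condition. All outcomes must be interpolated, no other vertices are allowed, and the guarantee must hold for every Pareto front without gaps. For three or more objectives, the search lines must then form an arithmetic or a geometric grid in the central part of the region of interest, and grids covering the region suffice. For three and four objectives, the cubic grid yields a hole-free approximation inside the Delaunay triangulation. For four objectives, no other dense grid does. For five or more objectives, every dense preset choice fails on some smooth front, whichever Delaunay polytopes are kept.

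**Keywords** Multiobjective Optimization · Inherent Nondominance · Reference Points · Interpolation · Delaunay Triangulation · Freudenthal Triangulation

## 1 Introduction

When each Pareto optimal outcome takes hours to compute, a decision maker cannot explore a problem by solving it repeatedly. Hartikainen *et al.* (2011) therefore compute finitely many outcomes beforehand and interpolate between them. They require the interpolant to be *inherently nondominated*, meaning that none of its vectors dominates another. They achieve this by deleting polytopes from the Delaunay triangulation of the outcomes.

Their error estimates concern the vectors that remain. They do not bound the part of the front that is lost. A hole in the approximation hides trade-offs from the decision maker even if the actual front has no gap. Since the analyst chooses which scalarized problems to solve, one may hope to exclude holes by choosing well. This paper determines how far that is possible when the choice is made in advance.

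Hartikainen *et al.* (2011) describe a maximal approximation explicitly for two objectives and for convex problems. Their approach was developed into the PAINT method (Hartikainen *et al.*, 2012) and into PAINT–SiCon (Hartikainen and Lovison, 2015), which also uses the decision space. Nowak and Küfer (2020) triangulate the outcomes after projecting them onto a hyperplane. We know of no earlier characterization of the samples that guarantee both inherent nondominance and the absence of holes.

The closest other work concerns monotone interpolation. Monotone scattered data need not admit a monotone spline of a prescribed kind (see e.g., (Beliakov, 2026)), and one remedy is to extend the data to a grid (Han and Schumaker, 1997). On a grid, interpolation over the triangulation of Freudenthal (1942) preserves monotonicity (see e.g., (Gupta *et al.*, 2016)). Our Theorem 1 adapts this known fact, using the extension formula of Lovász (1983). For a flat front orthogonal to $(1,\dots,1)$, our Theorem 2 reduces to the classical description of the Delaunay triangulation of the permutahedral lattice (see e.g., (Choudhary *et al.*, 2016)).

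In this paper, a *design* is a finite list of achievement problems (Wierzbicki, 1986), fixed before the front is known. Each has its own reference point and positive weights. We ask that, for every gap-free front, the resulting outcomes can all be interpolated without holes and without additional vertices. For $k\ge3$ objectives we prove the following.

- Arithmetic and geometric grids give this guarantee (Theorem 1). Every dense design that gives it is such a grid in the central part of the region of interest (Theorem 3).
- If only Delaunay polytopes may be used, a dense design with the guarantee exists if and only if $k\le4$ (Theorems 2 and 4). For $k=4$ its central part is unique up to translation and scaling.

The density condition holds whenever the design samples every front to within less than $1/16$ of the range of each objective (Proposition 1).

Section 2 fixes the model and Section 3 introduces grids. Section 4 contains the constructions. Section 5 shows that grids are necessary, Section 6 proves the obstruction for the Delaunay triangulation, and Section 7 discusses the scope of the results.

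## 2 Notation and Definitions

We consider problems

$$\min_{x\in S}\ (f_1(x),\dots,f_k(x)),\qquad k\ge3. \tag{1}$$

For vectors in $\mathbb R^k$, we write $u\le v$ if $u_i\le v_i$ for all $i$, and $u\ll v$ if all these inequalities are strict. The vector $u$ *dominates* $v$ if $u\le v$ and $u\ne v$. The two are *comparable* if $u\le v$ or $v\le u$. We write $[u,v]=\{z:u\le z\le v\}$ and $\mathbf 1=(1,\dots,1)$. The unit vectors are $e^1,\dots,e^k$, and $|\cdot|$ is the Euclidean norm. The objectives are scaled so that the region of interest is $W=(0,1)^k$.

A reference point $r$ and a direction $d\gg0$ define the achievement problem

$$\min_{x\in S}\ \max_i\ (f_i(x)-r_i)/d_i. \tag{2}$$

We call $r+\mathbb Rd$ a *search line*. If it meets the Pareto front, then the intersection point is the only optimal outcome of (2). Weighted Tchebycheff problems (Steuer and Choo, 1983) correspond to lines through a common point.

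**Definition 1** A function $G:\mathbb R^k\to\mathbb R$ is *admissible* if it is continuous, is nondecreasing in each variable and maps every search line bijectively onto $\mathbb R$. If $G$ is also strictly increasing in each variable, its zero set is a *front*. The front is *regular* if $G$ is $C^\infty$ and all its first partial derivatives lie between two positive constants.

A front is the Pareto front of the problem of minimizing $z$ subject to $G(z)\ge0$. It has no gaps, in the sense that every search line meets it. A regular front is smooth and has bounded trade-offs.

**Definition 2** A *design* is a finite set of search lines. Their union is always denoted by $Z$, and the *outcomes* on a front $F$ are the points of $P=F\cap Z$. The design is *dense* if $Z$ meets every subset of $W$ of the form

$$\{z:\ z_i=c,\ \ a_j<z_j<a_j+\tfrac18\ \text{ for all } j\ne i\}. \tag{3}$$

**Proposition 1** *Let $\rho<1/16$. Suppose that, for every front $F$, each point of $F\cap W$ is within distance $\rho$ of an outcome in the maximum norm. Then the design is dense.*

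*Proof* Let $w$ be the center of a set (3). Apply the assumption at $w$ to the fronts $z_i-w_i+\varepsilon\mathbf 1^T(z-w)=0$, and let $\varepsilon\downarrow0$. As $Z$ is closed, it has a point with $z_i=w_i$ within distance $\rho$ of $w$. □

The Delaunay triangulation $\mathcal D$ of $P$ consists of the convex hulls of the sets $P\cap\Sigma$, where $\Sigma$ is a sphere with no point of $P$ strictly inside. The *body* of a collection of polytopes is their union.

**Definition 3** An *interpolant* of $P$ is a collection of polytopes with vertices in $P$ whose body contains $P$ and is inherently nondominated. It is *hole-free* if every vector of $W$ is comparable with some vector of the body.

Thus an interpolant is hole-free exactly when no further vector of $W$ can be added without destroying inherent nondominance. This is the maximality condition in Definition 3 of Hartikainen *et al.* (2011), except that the body may extend beyond $W$.

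**Definition 4** A design is *safe* if its outcomes on every front have a hole-free interpolant. It is *Delaunay safe* if this interpolant can always be chosen as a subset of $\mathcal D$.

The interpolant may depend on the front in any way. Our negative results therefore apply to every rule for selecting polytopes.

## 3 Background on Grids and the Freudenthal Triangulation

For $q>0$, put $\psi(t)=t$ if $q=1$, and $\psi(t)=(q^t-1)/(q-1)$ otherwise. Then $\psi$ is strictly increasing, $\psi(0)=0$, $\psi(1)=1$ and $\psi(t+1)=1+q\psi(t)$. Given $b\in\mathbb R^k$ and $d\gg0$, define

$$\Psi_i(t)=b_i+d_i\psi(t),\qquad \Psi(x)=(\Psi_1(x_1),\dots,\Psi_k(x_k)).$$

For $y\in\mathbb Z^k$, the curve $t\mapsto\Psi(y+t\mathbf 1)$ runs along a search line $L_y$, and $L_{y+\mathbf 1}=L_y$. If $q=1$, these lines are parallel to $d$. If $q\ne1$, they all pass through $o=b-d/(q-1)$. In that case $\Psi(\mathbb R^k)$ is an open orthant with apex $o$, and the curve traces the half of $L_y$ in this orthant.

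**Definition 5** The lines $L_y$, $y\in\mathbb Z^k$, form a *grid*. The grid is *arithmetic* if $q=1$ and *geometric* otherwise. It is *cubic with step $\delta$* if $q=1$ and $d=\delta\mathbf 1$.

Suppose that the closure of $W$ lies in $\Psi(\mathbb R^k)$. A *grid design* is a finite set of grid lines that contains $L_y$ for each vertex $y$ of each unit lattice cube whose image under $\Psi$ meets $W$.

A cubic grid design with step $\delta<1/8$ is dense, because the grid meets each hyperplane $z_i=c$ in a translate of $\delta\mathbb Z^{k-1}$.

The *Freudenthal triangulation* divides each unit lattice cube into simplices with vertices

$$y^0\in\mathbb Z^k,\qquad y^j=y^{j-1}+e^{\pi(j)}\quad(j=1,\dots,k), \tag{4}$$

where $\pi$ is a permutation. Note that $y^k=y^0+\mathbf 1$.

Given a front, let $p(y)$ be its intersection with $L_y$. Then $p(y^k)=p(y^0)$, and we call $\operatorname{conv}\{p(y^0),\dots,p(y^{k-1})\}$ a *grid simplex*.

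## 4 The Construction of a Hole-Free Pareto Front Approximation

We first show that the grid simplices always give a hole-free interpolant. We then show that, for the cubic grid and at most four objectives, they are Delaunay polytopes.

### 4.1 Any Number of Objectives

**Theorem 1** *Every grid design is safe.*

*Proof* Suppose first that $q\ne1$ and the front misses the orthant $\Psi(\mathbb R^k)$. Then each outcome lies in the opposite closed orthant and is comparable with all of $W$. The outcomes alone form a hole-free interpolant.

In all other cases, $p(y)=\Psi(y-T(y)\mathbf 1)$ for a unique number $T(y)$. If $y\le y'$ and $y\ne y'$, then $T(y)<T(y')$, since otherwise $p(y)$ would dominate $p(y')$. Consequently,

$$y\le y',\quad y\ne y',\quad y_i=y'_i\quad\Longrightarrow\quad p_i(y')<p_i(y). \tag{5}$$

With componentwise rounding, define

$$\hat p(x)=\int_0^1p(\lfloor x+s\mathbf 1\rfloor)\,ds .$$

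The integrand has period one, so $\hat p$ is constant along lines parallel to $\mathbf 1$. If $x=\sum_j\lambda_jy^j$ lies in the simplex (4), then $\lfloor x+s\mathbf 1\rfloor=y^j$ on an interval of length $\lambda_j$. Hence $\hat p(x)=\sum_j\lambda_jp(y^j)$, and the image of $\hat p$ is the union of all grid simplices.

Let $x'-x\notin\mathbb R\mathbf 1$. After shifting $x'$ along $\mathbf 1$, we have $x\le x'$, $x\ne x'$ and $x_i=x'_i$ for some $i$. The two rounded vectors are then ordered and agree in coordinate $i$. They differ for a set of $s$ of positive length. By (5), $\hat p_i(x')<\hat p_i(x)$, so $\hat p(x)$ does not dominate $\hat p(x')$. Thus the union of all grid simplices is inherently nondominated.

Take all outcomes and all grid simplices whose vertices are outcomes. This is an interpolant. Any $w\in W$ lies in the image under $\Psi$ of a unit lattice cube. That image is a box, so $w$ is a convex combination $\sum_j\lambda_j\Psi(y^j)$ for a simplex (4) of the cube. The corresponding grid simplex belongs to the interpolant.

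If $q=1$, its point $\sum_j\lambda_jp(y^j)$ lies on $w+\mathbb Rd$. If $q\ne1$, each $\Psi(y^j)-o$ is a positive multiple of $p(y^j)-o$, so the ray from $o$ through $w$ meets the grid simplex. In both cases the simplex contains a point comparable with $w$. □

The proof also shows that $\hat p$ is injective on the hyperplane $x_k=0$. The grid simplices are the images of the Freudenthal simplices of that hyperplane. With their faces they therefore form a simplicial complex.

### 4.2 Three and Four Objectives

**Theorem 2** *If $k\in\{3,4\}$, then every cubic grid design is Delaunay safe.*

*Proof* It suffices to find, for each grid simplex, a sphere through its vertices that has all other points $p(y)$ strictly outside. Scale so that $\delta=1$, and number the coordinates so that $\pi$ is the identity. With indices taken modulo $k$, the vertices $v^j=p(y^j)$ satisfy

$$v^j=v^{j-1}+e^j-t_j\mathbf 1,\qquad t_j>0,\qquad t_1+\dots+t_k=1, \tag{6}$$

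where $t_j=T(y^j)-T(y^{j-1})$.

*The sphere.* Put $\kappa=(k-2)/2$ and

$$\eta_j=\kappa(t_{j+1}-t_{j-1}),\qquad m^j=\tfrac12(v^{j-1}+v^j),\qquad c_j=m^j_j-t_j\eta_j .$$

For both $k=3$ and $k=4$,

$$\eta_{j+1}-\eta_j=1-\tfrac k2(t_j+t_{j+1})=\mathbf 1^T(m^{j+1}-m^j).$$

Hence $\mathbf 1^T(m^j-c)=\eta_j+\gamma$, with $\gamma$ independent of $j$. It follows that

$$|v^j-c|^2-|v^{j-1}-c|^2=2(e^j-t_j\mathbf 1)^T(m^j-c)=-2\gamma t_j .$$

Summing over $j$ gives $\gamma=0$. Therefore $\Pi(z)=|z-c|^2-|v^0-c|^2$ vanishes at all vertices.

*Reduction.* Let $z=p(y)$ be different from the vertices. Then $z$ is comparable with none of them. Since $z-v^0\in\mathbb Z^k+\mathbb R\mathbf 1$, (6) gives

$$z=v^{j-1}+n-\tau\mathbf 1$$

for some $j$, some $n\in\mathbb Z^k$ and some $\tau\in[0,t_j]$.

Negating all points and reversing the cyclic order of the coordinates preserves the form (6) and sends the center $c$ to $-c$. It replaces $n_j$ by $1-n_j$, because

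$$-z=-v^j+(e^j-n)-(t_j-\tau)\mathbf 1 .$$

We may thus assume that $n_j\le0$. After a cyclic renumbering and a translation, $j=1$ and $v^0=0$. Since $z=n-\tau\mathbf 1$ does not satisfy $z\le0$, we have $n_i\ge1$ for some $i\ge2$.

Put $\sigma=t_1-\tau\ge0$ and $T_i=t_1+\dots+t_i$, with $T_0=0$. We have $m^i_i=(1-T_{i-1}-T_i)/2$ and $\mathbf 1^Tc=(1-kt_1)/2-\eta_1$. Expanding $\Pi$ gives

$$\Pi(z)=\tau(1-k\sigma-2\eta_1)+\sum_{i=1}^k n_i(n_i-1+\alpha_i), \tag{7}$$

where

$$\alpha_i=1-2c_i-2\tau=T_{i-1}+T_i+2t_i\eta_i-2\tau .$$

Since $\kappa\le1$ and $4t_it_{i+1}\le(t_i+t_{i+1})^2\le t_i+t_{i+1}$, we get

$$\alpha_{i+1}-\alpha_i\ge t_i+t_{i+1}-4t_it_{i+1}\ge0\qquad(1\le i<k).$$

Moreover,

$$\alpha_2=2\sigma+t_2\bigl(1+2\kappa(t_3-t_1)\bigr)>-1 .$$

Thus a term of the sum in (7) with $n_i\ge1$ is at least $\alpha_i\ge\alpha_2$. A term with $n_i\le0$ is nonnegative whenever $\alpha_i\le2$.

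*The case $k=3$.* Here $\alpha_2>0$ and $\alpha_3=2-2\tau-t_3(1-t_1+t_2)<2$. So the sum in (7) is at least $\alpha_2$, and

$$\Pi(z)\ge\tau(\tau-2\sigma+2t_3)+2\sigma+t_2(1+t_3-t_1)>0 .$$

*The case $k=4$.* Here

$$\alpha_3=2\sigma+2t_2+t_3+2t_3(t_4-t_2)>0,\qquad 2-\alpha_3=2\tau+t_3+2t_4-2t_3(t_4-t_2)>0,$$

and

$$2-\alpha_4=2\tau+t_4(1-2t_1+2t_3)\ge-2\sigma t_4\ge-\tfrac12 .$$

The first term with $n_i\ge1$ is at least $\alpha_2$. Any later such term has $i\ge3$ and is positive. The terms with $n_i\le0$ are nonnegative, except possibly the fourth, which is at least $-2\sigma t_4$. Using $\tau+\sigma+t_2+t_3+t_4=1$, we obtain

$$\begin{aligned}\Pi(z)&\ge\tau(1-4\sigma-2t_2+2t_4)+2\sigma+t_2(1+2t_3-2t_1)-2\sigma t_4\\&=\bigl(\tau-t_2-\tfrac\sigma2\bigr)^2+\tfrac74\sigma^2+\tau(t_3+3t_4)+2\sigma t_3+t_2(3t_3+t_4)>0 .\end{aligned}$$

This completes the proof. □

Adding polytopes of $\mathcal D$ for as long as inherent nondominance permits now gives a hole-free $\mathcal D$-maximal approximation in the sense of Hartikainen *et al.* (2011).

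## 5 The Structure of Safe Designs

In this section and the next, safety and Delaunay safety are used only for regular fronts. Whenever we conclude that a design lacks one of these properties, it fails on a regular front.

### 5.1 Points That a Safe Design Must Contain

Let $P_0\subset\mathbb R^k$ be finite. We call $V\subset P_0$ *spherical* if some function

$$\Pi(z)=\mu|z|^2+\ell(z),\qquad \mu\ge0,\quad \ell\text{ affine},\quad \Pi\not\equiv0, \tag{8}$$

is nonnegative on $P_0$ and zero on $V$.

**Lemma 1** *Let the design be safe, let $G$ be admissible and Lipschitz continuous, and let $P_0=\{z\in Z:G(z)=0\}$. If $u,v\in P_0$ and $w\in W\cap[u,v]$, then $w\in\operatorname{conv}V$ for a set $V\subset P_0$ of at most $k$ points. If the design is Delaunay safe, then $V$ can be chosen spherical.*

*Proof* Convolve $G$ with a smooth probability density supported in the ball of radius $1/\nu$, and add $\mathbf 1^Tz/\nu$. The resulting functions define regular fronts and converge to $G$ locally uniformly as $\nu\to\infty$. Since $G$ is strictly increasing along each line of the design, the outcome on that line converges to the corresponding point of $P_0$.

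Let $A_\nu$ be the body of a hole-free interpolant for the $\nu$th front. Take $\varepsilon>0$ so small that the segment from $w-\varepsilon\mathbf 1$ to $w+\varepsilon\mathbf 1$ lies in $W$. The closed sets $A_\nu+\mathbb R^k_+$ and $A_\nu-\mathbb R^k_+$ cover this segment. For large $\nu$ each contains one endpoint, because $A_\nu$ contains outcomes close to $u$ and $v$.

By connectedness, some point of the segment belongs to both sets. By inherent nondominance, this point belongs to $A_\nu$. As $\varepsilon$ can be arbitrarily small, there are points $w^\nu\in A_\nu$ converging to $w$.

An inherently nondominated polytope has empty interior. By Carathéodory's theorem, $w^\nu$ is therefore a convex combination of at most $k$ vertices of one polytope. Pass to a subsequence on which these vertices come from the same lines and the coefficients converge. Their limits form $V$.

In the Delaunay case, the empty sphere of each of these polytopes gives a function (8). Normalize its coefficient vector to length one and pass to a convergent subsequence. The limit shows that $V$ is spherical. □

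**Lemma 2** *Let the design be safe. Suppose that $u,v\in Z\cap W$ satisfy $u_i=v_i$ and $u_j<v_j$ for all $j\ne i$. Then every vertex of the box $[u,v]$ belongs to $Z$.*

*Proof* Let $H$ be the hyperplane $z_i=u_i$. For $\gamma>0$, the function

$$G(z)=z_i-u_i+\sum_{j\ne i}\max\{z_j-v_j,0\}-\gamma\sum_{j\ne i}\max\{u_j-z_j,0\}$$

is admissible, is Lipschitz continuous and vanishes on the box. At a point of $H$ outside the box, it vanishes for at most one $\gamma$. Since $Z\cap H$ is finite, we can choose $\gamma$ so that $P_0\cap H\subset[u,v]$.

By Lemma 1, the $(k-1)$-dimensional box is covered by finitely many sets $\operatorname{conv}V$, where $V\subset P_0$ has at most $k$ points. If $V\not\subset H$, then $H\cap\operatorname{conv}V$ has dimension at most $k-2$. The hulls with $V\subset H$ therefore cover a dense subset of the box. Being closed, they cover all of it. They also lie inside the box, so each vertex of the box belongs to one of the sets $V$. □

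*Example 1* The usual reference points of normal-boundary intersection (Das and Dennis, 1998) give, in the symmetric case, lines with direction $\mathbf 1$ through a translate of $\{r\in\delta\mathbb Z^k:\mathbf 1^Tr=0\}$. If $u$ lies on such a line, so does $v=u+\delta(2,1,\dots,1,0)$. The vertex $u+\delta e^2$ of $[u,v]$ lies on none of them. Hence a design made of such lines is not safe once $Z\cap W$ contains such a pair $u,v$, however small $\delta$ is.

### 5.2 From Boxes to Grids

Put $I=(1/8,7/8)$ and $W_0=I^k$. In Lemmas 3 and 4, the design is assumed to be dense and safe.

**Lemma 3** *The set $Z\cap W_0$ is a disjoint union of finite product sets $B_1\times\dots\times B_k$, called blocks. For each $i$ and each $c\in I$, exactly one block has $c\in B_i$. Every factor $B_i$ meets every open subinterval of $I$ of length $1/8$.*

*Proof* Let $z,z'\in Z\cap W_0$ with $z_i=z'_i$, and let $j\ne i$. We claim that replacing $z_j$ by $z'_j$ in $z$ gives a point of $Z$.

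Suppose that $z'_j<z_j$. By density, some $u\in Z$ has $u_i=z_i$ and all other coordinates in $(0,1/8)$. Lemma 2 for $u$ and $z'$ shows that replacing $u_j$ by $z'_j$ gives a point $u'\in Z$. Lemma 2 for $u'$ and $z$ proves the claim. If $z'_j>z_j$, use a point with the other coordinates in $(7/8,1)$ instead.

Hence each slice $Z\cap W_0\cap\{z_i=c\}$ with $c\in I$ is a product set. It is finite, and it is nonempty by density.

For $z\in Z\cap W_0$, let $B_j(z)$ be the set of values in $I$ that can replace $z_j$ without leaving $Z$. Suppose that $z,z'\in Z\cap W_0$ differ only in coordinate $l$. Then $B_j(z)=B_j(z')$ for every $j$. This is clear for $j=l$. For $j\ne l$, it follows from the slice with an index $i\notin\{j,l\}$, which exists because $k\ge3$.

Changing one coordinate at a time, we see that $B(z)=\prod_jB_j(z)$ lies in $Z$, and that $B(z')=B(z)$ for all $z'\in B(z)$. The set $B(z)$ contains every slice through each of its points. This proves the first two assertions. The last follows by applying density to a slice in another coordinate. □

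**Lemma 4** *For each $i$ there is an increasing affine map $h_i:\mathbb R\to\mathbb R$, with $h_i(s)>s$ on $I$, such that*

$$B_i=I\cap\{h_i^n(s):n\in\mathbb Z\}$$

*for every block and every $s\in B_i$. Here $h_i^n$ denotes the $n$th iterate.*

*Proof* Let $R\subset I^2$ consist of the pairs that lie in a common factor $B_i$. This is an equivalence relation with finite classes. Say that an increasing affine map $g$ *fits* at $(s,s')$ if $g(s)=s'$ and $(x,g(x))\in R$ for all $x$ near $s$.

Some map fits at each $(s,s')\in R$. Indeed, the block contains points $z,z'$ with $z_i=s$ and $z'_i=s'$ whose other coordinates agree and lie in $[1/4,3/4]$. Choose lines of the design through them and fix $j\ne i$. Move both points along their lines, keeping their $j$th coordinates equal. While they stay in $W_0$, they stay in a common block. Their $i$th coordinates are related by an increasing affine map that depends only on the two lines.

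At most one map fits at $(s,s')$. If $g\ne\tilde g$ both did, then $\tilde g^{-1}\circ g$ or its inverse would be a contraction towards $s$ that sends nearby points to equivalent points. This would give an infinite class.

Now let a sequence in $R$ converge to a point of $I^2$. On a subsequence, the two lines chosen above are constant and the points $z,z'$ converge within $W_0$. So the limit belongs to $R$, the map given by these two lines fits there, and the subsequence lies on its graph. Hence $R$ is closed in $I^2$, and near each of its points it coincides with the graph of the map that fits there.

By connectedness, $R$ contains the whole intersection of each such graph with $I^2$. Thus $R$ is a finite union of pairwise disjoint chords of the open square $I^2$, all of positive slope. One of them is the diagonal. By Lemma 3 there are chords above the diagonal, and each of these extends to the left side of the square.

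Let $h_i$ be the map of the lowest such chord. If $h_i(s)\in I$, then $h_i(s)$ is the next larger element in the class of $s$. Otherwise $h_i(s)\ge7/8$ and $s$ is the largest element. This proves the lemma. □

**Theorem 3** *If a design is dense and safe, then there is an arithmetic or geometric grid with*

$$Z\cap W_0=W_0\cap\bigcup_{y\in\mathbb Z^k}L_y .$$

*The blocks are the sets $W_0\cap\Psi(\mathbb Z^k+t\mathbf 1)$ with $0\le t<1$, and $\Psi$ can be chosen so that $\Psi([-1,2]^k)\subset(1/4,3/4)^k$.*

*Proof* By density, choose $b\in Z\cap(3/8,1/2)^k$ and a line $L$ of the design through $b$. Put $h(z)=(h_1(z_1),\dots,h_k(z_k))$. By Lemmas 3 and 4, the points $h^{-1}(b)$, $h(b)$ and $h^2(b)$ lie in $(1/4,3/4)^k$.

Let $z\in L$ be close to $b$. Move upwards along $L$ until, for the first time, some coordinate $i$ reaches $h_i(z_i)$. The point $z'$ reached satisfies $z\ll z'\le h(z)$, so it lies in $W_0$. By Lemma 3 it belongs to the block of $z$. No factor of that block has an element strictly between $z_j$ and $h_j(z_j)$. Hence $z'=h(z)$.

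So $h$ maps a segment of $L$ into $L$. The direction of $L$ is then an eigenvector of the diagonal linear part of $h$. Since this direction has no zero component, all $h_i$ have the same slope $q$.

Define $\Psi$ from $b$, $q$ and $d=h(b)-b$. Then $h_i(\Psi_i(t))=\Psi_i(t+1)$, which gives the stated inclusion. For $0\le t<1$, the point $\Psi(t\mathbf 1)$ lies on $L\cap W_0$. By Lemma 4 its block is $W_0\cap\Psi(\mathbb Z^k+t\mathbf 1)$.

Every block arises in this way. Indeed, if $s$ is the largest element of $B_1$ that is smaller than $b_1$, then $h_1(s)\in B_1\cap[b_1,h_1(b_1))$.

Finally, the factors of the blocks cover $I$, so $W_0\subset\Psi(\mathbb R^k)$. Within $W_0$, the curves $\Psi(y+t\mathbf 1)$ therefore agree with the lines $L_y$. □

A consequence is that a dense safe design cannot be refined locally at a local cost.

**Corollary 1** *Let the design be dense and safe, and let $\varepsilon<1/5$. Suppose that $z,z'\in Z\cap[1/3,2/3]^k$ satisfy $z_k=z'_k$ and $0<|z_i-z'_i|\le\varepsilon$ for all $i<k$. Then the design has at least $(1/(5\varepsilon)-1)^{k-1}$ lines.*

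*Proof* Let $i<k$. The affine function $h_i(s)-s$ is positive on $I$. It is at most $\varepsilon$ at a point whose distance from both ends of $I$ is at least $5/24$. So it is at most $18\varepsilon/5$ on all of $I$.

The factor $B_i$ of the block of $z$ therefore cuts $I$ into intervals of length at most $18\varepsilon/5$, and it has at least $1/(5\varepsilon)-1$ elements. The claim follows because each line meets the hyperplane $\{x:x_k=z_k\}$ only once. □

For fixed $k$, a cubic grid design with step $\varepsilon$ needs only $O(\varepsilon^{-(k-1)})$ lines, so this order is sharp.

## 6 The Limits of the Delaunay Triangulation

We now use fronts close to a cylinder over a curve in the plane of two objectives. A hole-free interpolant must nearly contain a certain $(k-2)$-dimensional box. A segment joining two other outcomes crosses this box. For $k\ge5$, the segment is too short for the box to have an empty circumscribed sphere.

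**Theorem 4** *Let $k\ge4$, and let the design be dense and Delaunay safe. Then $k=4$ and the grid of Theorem 3 is cubic.*

*Proof* Number the objectives so that $d_1\le\dots\le d_k$. Put $Q=\max\{q,1/q\}$ and $M=\{3,\dots,\min\{k,5\}\}$. We prove that

$$Q\sum_{l\in M}d_l^2\le d_1^2+d_2^2. \tag{9}$$

This is impossible for $k\ge5$. For $k=4$, it forces $q=1$ and $d_1=\dots=d_4$.

*The cylinder.* Say that $z$ *lies over* $(z_1,z_2)$. Let $\Lambda$ be the finite set of projections of the lines of the design to the $(z_1,z_2)$-plane. A *profile* is the graph of a strictly decreasing piecewise linear function $\chi:\mathbb R\to\mathbb R$ with finitely many pieces. Its *nodes* are its intersections with the lines of $\Lambda$. Lemma 1 applies to $G(z)=z_2-\chi(z_1)$, and each zero of $G$ in $Z$ lies over a node.

Choose $\theta\in(0,1)$ with $\psi(\theta)=1/2$, and take a small $s>0$. Let $a^1,\dots,a^5$ be the images under $(\Psi_1,\Psi_2)$ of

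$$(-s,\,2-s),\quad(0,1),\quad(\theta,\theta),\quad(1,0),\quad(1+s,\,s-1).$$

These five points lie on a profile $\Gamma$, and by Theorem 3 they are nodes of it. The point $a^3$ is the midpoint of $a^2$ and $a^4$. For small $s$, the points $a^1$ and $a^5$ lie on opposite sides of the line through $a^2$ and $a^4$. Let $P_0$ be the set of points of $Z$ over $\Gamma$.

For $l\ge3$, define

$$(u_l,\xi_l,v_l)=\begin{cases}(\Psi_l(\theta),\ \Psi_l(1),\ \Psi_l(\theta+1))&\text{if }q\ge1,\\ (\Psi_l(\theta-1),\ \Psi_l(0),\ \Psi_l(\theta))&\text{if }q<1.\end{cases}$$

In both cases $u_l<\xi_l<v_l$ and

$$(\xi_l-u_l)(v_l-\xi_l)=Qd_l^2/4. \tag{10}$$

Put $u=(a^3,u_3,\dots,u_k)$, $v=(a^3,v_3,\dots,v_k)$, $\xi=(\xi_3,\dots,\xi_k)$ and $w=(a^3,\xi)$. By Theorem 3, the set $P_0$ contains all vertices of the box $[u,v]$. It also contains $(a^2,\xi)$ and $(a^4,\xi)$, whose midpoint is $w$.

*Claim: $w\in\operatorname{conv}V$ for a spherical set $V\subset P_0$ lying over $a^3$.*

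There are profiles $\Gamma_\nu$ with no three collinear nodes whose nodes converge, line by line, to those of $\Gamma$. To obtain one, first translate $\Gamma$ slightly so that it misses all crossing points of $\Lambda$. Then move the nodes one at a time slightly along their lines, avoiding the lines spanned by earlier pairs. Join the resulting points by a profile.

The points $u$ and $v$ lie on grid lines $L_y$ with $y_1=y_2=0$. These two lines share segments with $Z$, so they belong to the design. They also have the same projection. Their points $u^\nu$ and $v^\nu$ over $\Gamma_\nu$ therefore lie over one node $\beta^\nu$, and $\beta^\nu\to a^3$. For large $\nu$, the box $[u^\nu,v^\nu]$ has dimension $k-2$, lies in $W$ and contains $(\beta^\nu,\xi)$.

Apply Lemma 1 to $\Gamma_\nu$. The box is covered by the hulls of finitely many spherical sets of at most $k$ points. If such a set lies over three or more nodes, its affine hull projects onto the whole plane. The part of its convex hull over $\beta^\nu$ then has dimension at most $k-3$. So the sets lying over at most two nodes already cover the box.

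If the hull of one of these sets meets the box, then $\beta^\nu$ is one of its nodes, since no three nodes are collinear. The part of the hull over $\beta^\nu$ is then the hull of the points over $\beta^\nu$. Thus $(\beta^\nu,\xi)$ lies in the hull of a spherical set over $\beta^\nu$. Passing to a subsequence as in Lemma 1 proves the claim.

*The quadratic coefficient is positive.* Let $\Pi$ be a function (8) for $V$, and suppose that $\mu=0$. Then $\Pi$ is affine, is nonnegative on $[u,v]$ and vanishes at the relative interior point $w$. So it vanishes on the box and depends only on $(z_1,z_2)$.

It is zero at $a^3$ and nonnegative at $a^2$ and $a^4$, so it vanishes on their line. It is also nonnegative at $a^1$ and $a^5$. Hence $\Pi\equiv0$, a contradiction. We may therefore take $\mu=1$.

*Two estimates.* Write $w=\sum_{z\in V}\lambda_zz$ as a convex combination, and put $\Delta=\sum_{z\in V}\lambda_z|z-w|^2$. Then

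$$0=\sum_{z\in V}\lambda_z\Pi(z)=\Pi(w)+\Delta,$$

$$0\le\tfrac12\bigl(\Pi(a^2,\xi)+\Pi(a^4,\xi)\bigr)=\Pi(w)+\tfrac14(d_1^2+d_2^2).$$

It follows that

$$\Delta\le\tfrac14(d_1^2+d_2^2). \tag{11}$$

For a lower bound on $\Delta$, define

$$E(z)=\sum_{l\in M}(z_l-u_l)(z_l-v_l)+\sum_{l\notin M}(z_l-w_l)^2 .$$

The numbers $u_l$ and $v_l$ are consecutive in a factor of the block of $u$, so $v_l-u_l\le1/8$. The set $\{E<0\}$ is thus a ball with center in $(1/4,3/4)^k$ and radius at most $\sqrt3/16<1/8$. It lies in $W_0$.

A point of $V\cap W_0$ shares its first coordinate with $u$ and hence belongs to the block of $u$. For $l\in M$, its $l$th coordinate is therefore not strictly between $u_l$ and $v_l$. So $E\ge0$ on all of $V$. By (10),

$$0\le\sum_{z\in V}\lambda_zE(z)=E(w)+\Delta=\Delta-\frac Q4\sum_{l\in M}d_l^2 .$$

Together with (11), this proves (9). □

**Corollary 2** *Dense safe designs exist for every $k\ge3$. Dense Delaunay safe designs exist if and only if $k\le4$. For $k\ge5$ and every dense design, there is a regular front on which no inherently nondominated collection of Delaunay polytopes containing all outcomes is hole-free.*

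*Proof* Apply Theorems 1 and 2 to a cubic grid design with step less than $1/8$. The rest follows from Theorem 4, whose proof uses only regular fronts. □

## 7 Concluding Remarks on Choosing the Outcomes

With three or four objectives, an analyst can make a hole-free Delaunay approximation available on every gap-free front by using a cubic grid design. With four objectives, the reference points of this grid, taken in a hyperplane orthogonal to $\mathbf 1$, form the body-centered cubic lattice. Every dense design with the same guarantee agrees with such a grid in $W_0$.

With five or more objectives, the limitation lies in the Delaunay triangulation itself. No deletion rule gives the guarantee for a dense design, whereas the grid simplices do. They also require no dominance tests. By (6), each simplex of a cubic grid has extent less than $\delta$ in every objective. Corollary 4 of Hartikainen *et al.* (2011) bounds the error on a polytope with $k$ vertices by $(k-1)/k$ times its extent, which here gives $(k-1)\delta/k$.

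The scope of these results is limited in three ways.

- Theorem 2 shows that a hole-free $\mathcal D$-maximal approximation exists. It does not say that every order of deletion finds one. We have also not determined which other grids are Delaunay safe for $k=3$.
- The fronts in the negative results are smooth, but their trade-off bounds depend on the design. We give no lower bound on the size of the holes.
- The negative results concern exact solutions of problems (2) chosen in advance. They do not cover adaptive sampling, other scalarizations, discarded outcomes or artificial vertices.

Whether adaptive sampling can make the Delaunay approximation hole-free for five objectives, with a bounded number of outcomes at a given accuracy, is not settled here.
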